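# Proximal Identification with and without Bridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal causal inference supplements a causal graph with two kinds of non-graphical assumptions: completeness of proxies and existence of bridge functions. We ask whether identifiability under such assumptions can be decided. On unrestricted state spaces, with densities bounded above and away from zero, we show that completeness assumptions have no identifying power in any graph, except that they may force some hidden variables to be constant. Once these are deleted, the standard ID algorithm is sound and complete, and the problem is solvable in polynomial time. For strictly positive models on finite state spaces of unspecified size, the same problem is undecidable, already with three hidden variables. It is also undecidable on unrestricted state spaces once bridge assumptions are allowed. In these last two settings, no effective calculus derives exactly the identifiable effects.

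## 1 Introduction

A causal graph with hidden variables determines some interventional distributions and leaves others open. The ID algorithm says exactly which [Shpitser and Pearl, 2006; Huang and Valtorta, 2006]. When it fails, proxies may help. Suppose that a drug $A$ is prescribed more often to frail patients, that frailty $U$ also affects survival $Y$, and that frailty is not recorded. Grip strength $W$ and earlier hospital admissions $Z$ still carry information about $U$.

Proximal causal inference turns this information into identification [Miao et al., 2018; Cui et al., 2024]. It uses *completeness* assumptions, which say that a proxy detects every function of $U$, and *bridge* assumptions, which say that certain integral equations can be solved.

Shpitser et al. [2023] built these tools into an algorithm for general graphs. Schott [2026] added treatment bridge functions and extended bridge functions, and formulated the general problem: given a graph and a list of non-graphical assumptions, is an interventional distribution identified? His algorithm is sound, and he notes that no counterpart to the completeness theorem for the ID algorithm is available. His results for discrete variables need only rank conditions, whereas on general state spaces the existence of bridge functions is a separate assumption.

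This leaves two questions. How much can be identified without that separate assumption? Can any proximal ID algorithm be complete? For models with strictly positive densities, our answers are as follows.

| Assumptions allowed | Finite state spaces of unspecified size | Unrestricted state spaces |
|---|---|---|
| Completeness only | Undecidable | Reduces to the standard ID algorithm, for densities bounded above and away from zero |
| Completeness and bridge functions | Undecidable | Undecidable |

The upper right entry concerns every graph and every list of completeness assumptions, including conditional ones and ones on interventional kernels. It shows that the bridge assumptions of proximal ID algorithms cannot be replaced by further completeness assumptions. The upper left entry needs only matrix rank conditions. No equality constraint beyond the graph is imposed.

Section 3 states the problem. Section 4 proves the reduction to the ID algorithm (Theorem 4.3). Section 5 proves the undecidability results (Theorem 5.1 and Corollary 5.2), using a group-theoretic lemma from the Appendix.

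## 2 Notation and conventions

Let $\mathcal G$ be a DAG on $N=V\cup U$, with $V$ observed and $U$ hidden. Hidden vertices may have parents. We write $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ and extend such notation to sets by taking unions.

The latent projection $\mathcal G(V)$ has an edge $w\to v$ if $\mathcal G$ has a directed path from $w$ to $v$ with hidden interior. It has an edge $v\leftrightarrow v'$ if some hidden vertex has such paths to both $v$ and $v'$. Parents in $\mathcal G(V)$ are denoted by $\mathrm{pa}^*$. A nonempty set $R\subseteq V$ is *connected* if the bidirected edges inside $R$ connect it. The *districts* of $R$ are its maximal connected subsets. The set $\mathrm{st}(R)$ consists of the vertices of $R$ with no child in $R$ in $\mathcal G(V)$.

All state spaces are standard Borel. The symbol $dx_v$ denotes integration against a reference probability measure $\mu_v$. Following Schott [2026], we write $p(Y\,\|\,a)$ for the distribution of $Y$ under $\mathrm{do}(A=a)$.

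## 3 Causal models and the identification problem

**Definition 3.1 (Model).** A *model* $k$ assigns to each $v\in N$ a state space, a measure $\mu_v$, and a strictly positive conditional density $k_v(x_v\mid x_{\mathrm{pa}(v)})$, called its *mechanism*. The model is *regular* if all mechanisms are bounded above and away from zero. It is *finite* if all state spaces are finite and all $\mu_v$ are uniform. Two models are *equivalent* if they have the same observational distribution $p(V)$.

Every model is realized by structural equations with independent errors, and its interventional distributions are given by the g-formula. In particular, $p(R\,\|\,V\setminus R)$ has density
$$Q_k[R]=\int\prod_{v\in R\cup U}k_v\;dx_U .$$

A set is *reachable* if it arises from $V$ by repeatedly deleting a vertex of $\mathrm{st}(R)$ or passing to a district of $R$, where $R$ is the current set. A connected reachable set is *intrinsic*.

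**Lemma 3.2 [Tian and Pearl, 2002].** For every model and every $R\subseteq V$:

1. $Q[R]$ depends only on the variables in $R\cup\mathrm{pa}^*(R)$.
2. $\int Q[R]\,dx_v=Q[R\setminus\{v\}]$ for $v\in\mathrm{st}(R)$.
3. $Q[R]$ is the product of $Q[D]$ over the districts $D$ of $R$.
4. If $R$ is reachable, $Q[R]$ is determined by $Q[V]$.

Fix disjoint $A,Y\subseteq V$. Let $Y^*$ be the set of observed vertices having a directed path to $Y$ that avoids $A$, including $Y$ itself. The ID algorithm *succeeds* if every district of $Y^*$ is reachable. This can be checked in polynomial time, and success implies that $p(Y\,\|\,a)$ is identified [Shpitser and Pearl, 2006; Richardson et al., 2023].

We consider two types of non-graphical assumptions.

**Assumption 1 (Completeness statement).** Let $Z,X,S\subseteq V$ be disjoint and let $U^*\subseteq U$. For almost all $x,s$ and every square-integrable $g$, under $p(\cdot\mid x\,\|\,s)$,
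$$\mathbb E[g(U^*)\mid Z]=0\ \text{ a.s.}\quad\Longrightarrow\quad g(U^*)=0\ \text{ a.s.}$$

We denote this statement by $(Z,U^*,X,S)$. It covers the completeness conditions in all of Schott's kernel operations. If $X=S=\emptyset$, we say that $Z$ is *complete for* $U^*$. Equivalently, the functions $\mathbb E[f(Z)\mid U^*]$ with $f$ bounded are dense in $L^2(U^*)$.

**Assumption 2 (Bridge function).** For observed variables $T,W,Z$, there is a measurable $h$, with $h(t,W)$ square integrable for every $t$, such that
$$\mathbb E[h(t,W)\mid Z=z]=p(t\mid z).$$

This is the outcome bridge equation with no treatment and no covariates. We only need this special case, since we use it for a negative result. The *extended* version replaces the outcome $T$ by $(T,W)$.

> **Problem 1 (Proximal identification [Schott, 2026, Problem 2]).** Fix a class of models. Given $\mathcal G$, $A$, $Y$ and a finite list of non-graphical assumptions, do any two equivalent models in the class that satisfy the assumptions agree on $p(Y\,\|\,a)$ for almost all $a$?

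## 4 Completeness without bridge functions

### 4.1 Motivation

We want two equivalent models that disagree on a causal effect and in which all proxies are complete. We improve the two models in turn. A very small perturbation of the first model lets a proxy detect one more function of the hidden variables. This changes the observational distribution slightly, and the second model reproduces the change using hidden randomness that it has not used before. Then the models exchange roles. On infinite state spaces, unused randomness never runs out.

### 4.2 Setup and assumptions

Some completeness statements can hold only in a degenerate way, for example when $Z$ is d-separated from $U^*$. We first isolate these.

**Definition 4.1 (Carrier).** Fix a statement $(Z,U^*,X,S)$ and put $F=U^*\cup X\cup S$. Let $C\subseteq N\setminus S$. A vertex $v\in C$ is *linked in $C$* if there are $v=v_1,\dots,v_m$ in $C$ with
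$$\mathrm{fa}(v_j)\cap\mathrm{fa}(v_{j+1})\not\subseteq F\quad(j<m),\qquad \mathrm{fa}(v_m)\cap Z\ne\emptyset .$$
The set $C$ is a *carrier* of $B\subseteq U^*$ if

1. every vertex of $C$ is linked in $C$;
2. every vertex of $C\setminus(B\cup Z\cup X)$ has a child in $C$, in the graph $\mathcal G$;
3. $B\subseteq\mathrm{fa}(C)$.

The statement is *admissible* if $\{u\}$ has a carrier for every $u\in U^*$.

For example, an edge $u\to z$ with $z\in Z$ gives the carrier $\{z\}$, and an edge $z\to u$ gives the carrier $\{u\}$. A union of carriers is a carrier of the union. Hence, for an admissible statement, every subset of $U^*$ has a carrier.

**Lemma 4.2.** Whether $\{u\}$ has a carrier can be checked in polynomial time. If it has none, then $\mu_u$ is a point mass in every regular model satisfying the statement.

*Proof.* Start with $C=N\setminus S$ and apply the following steps for as long as they remove something:

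- (i) delete a vertex outside $\{u\}\cup Z\cup X$ that has no child in $C$;
- (ii) delete all vertices that are not linked in $C$.

Neither step removes a vertex of a carrier of $\{u\}$, and the final set satisfies conditions 1 and 2. So a carrier exists exactly when $u\in\mathrm{fa}(C)$ for the final $C$.

Suppose that no carrier exists. Fix $x,s$ and a bounded $g(x_u)$ with $\int g\,dx_u=0$. Put
$$I_C(u^*,z)=\int\prod_{v\in C}k_v\;dx_{N\setminus(F\cup Z)} .$$
We claim that every $C$ in the deletion sequence admits a function $r_C$ of the variables in $U^*\cap\mathrm{fa}(C)$, bounded above and away from zero, such that
$$\int g\,r_C\,I_C\;dx_{U^*}=0\quad\text{for all }z .$$
For the final set take $r_C=1$, since $I_C$ does not depend on $x_u$. Now go backwards.

If $C'$ arises from $C$ by deleting $v$ in step (i), take $r_C=r_{C'}$. Only the factor $k_v$ involves $x_v$, and it integrates to one.

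If $C'$ arises by step (ii), the deleted families avoid $Z$ and share no variable outside $F$ with the remaining families. Hence $I_C=I_{C\setminus C'}I_{C'}$, and $I_{C\setminus C'}$ does not depend on $z$. Take $r_C=r_{C'}/I_{C\setminus C'}$.

For the initial set, $I_C=p(u^*,z,x\,\|\,s)$. Completeness therefore gives $g\,r_C=0$, so $g=0$ almost everywhere. As $g$ was arbitrary, $\mu_u$ is a point mass. ∎

**Theorem 4.3 (Identification from completeness alone).** Let the non-graphical assumptions be a list of completeness statements, and let the state spaces be unrestricted.

(a) Suppose that all statements are admissible. Then $p(Y\,\|\,a)$ is identified if and only if the ID algorithm succeeds on $\mathcal G$. This holds both in the class of all models and in the class of regular models.

(b) For an arbitrary list, repeatedly choose a statement and a vertex $u\in U^*$ without a carrier, and delete $u$ from the graph and from all statements. Stop when all statements are admissible. In the class of regular models, $p(Y\,\|\,a)$ is identified if and only if the ID algorithm succeeds on the remaining graph. This procedure takes polynomial time.

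For the proof, we give every vertex the state space $\Omega=\{-1,1\}^{\mathbb N}$ with the coin-tossing measure. Up to a null set, this is $[0,1]$ with Lebesgue measure. We use the following terms.

- The coordinates of $\Omega$ are *signs*. A sign is *fresh* if nothing constructed so far depends on it.
- A function has *level $n$* if it depends only on the first $n$ signs at each vertex.
- A *monomial* $\chi=\prod_v\chi_v(x_v)$ is a finite product of distinct signs. Its *support* is $\{v:\chi_v\neq1\}$. The monomials of level $n$ form an orthonormal basis of the functions of level $n$.
- A *step model* is a model whose mechanisms have finite level.

Distances between models are uniform distances between their mechanisms. Every finite model can be represented as a step model: partition $\Omega$ into cylinder sets, one for each state, and draw uniformly within the chosen cell.

### 4.3 Matching an observational distribution

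For a connected set $C$, a *$C$-monomial* is a monomial whose support contains $\mathrm{st}(C)$ and is contained in $C\cup\mathrm{pa}^*(C)$. The next lemma adds such terms to a model. The idea goes back to the tangent space calculation of Evans [2018] at the uniform distribution. We need an exact formula at an arbitrary step model.

**Lemma 4.4.** Let $k$ be a step model and let $\gamma>0$. For $i$ in a finite set, let $C_i$ be connected and let $\chi_i$ be a $C_i$-monomial. For all sufficiently small $t=(t_i)$, there is a step model $k^t$ within $\gamma$ of $k$ such that, for all $R\subseteq V$,
$$Q_{k^t}[R]=\sum_{J}\Big(\prod_{i\in J}t_i\chi_i\Big)\,Q_k\Big[R\setminus\bigcup_{i\in J}C_i\Big].\tag{1}$$
Here $J$ ranges over the index sets, including the empty one, for which the $C_i$ with $i\in J$ are pairwise disjoint subsets of $R$.

*Proof.* We modify $k$ once for each pair $(C,\chi)=(C_i,\chi_i)$, using separate fresh signs each time.

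First write
$$\chi=\prod_{v\in C}\Big(\phi_v(x_v)\prod_{w\in\mathrm{pa}^*(v)}\phi_{wv}(x_w)\Big)$$
with monomials $\phi_v\ne1$ and $\phi_{wv}$. For $v\in\mathrm{st}(C)$, take $\phi_v=\chi_v$. For any other $v\in C$, let $\phi_v$ be its first sign, and assign $\phi_v\chi_v$ to one of its children in $C$. For $w\in\mathrm{pa}^*(C)\setminus C$, assign $\chi_w$ to one of its children in $C$.

Next choose a spanning tree of bidirected edges in $C$. For each tree edge $e$, take a fresh sign $\xi_e$ at a hidden vertex that gives rise to $e$.

The *inputs* of $v\in C$ are the $\phi_{wv}$ and the $\xi_e$ with $v\in e$. Each input $\zeta_0$ sits at a vertex that has a directed path to $v$ with hidden interior $u_1,\dots,u_\ell$, where $\ell\geq0$. We *relay* it along this path: take a fresh sign $\zeta_j$ at each $u_j$, and multiply $k_{u_j}$ by $1+\eta\zeta_{j-1}\zeta_j$. The relayed input $\zeta_\ell$ is then a function of a parent of $v$ in $\mathcal G$.

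Finally, add to $k_v$ the term
$$c_v\,\phi_v\times(\text{product of the relayed inputs of }v).$$
It integrates to zero over $x_v$. Set $c_v=\eta$ for all but one vertex of $C$. For the remaining vertex set $c_v=t_i\eta^{-L}$, where $L$ is $|C|-1$ plus the total number of relay signs for this pair. If $\eta$ is small and then $t$ is small, all mechanisms are positive and within $\gamma$ of the original ones.

To compute $Q_{k^t}[R]$, expand the product of the mechanisms of $R$ and integrate out the relay signs. An unused relay contributes $1$, and a used relay contributes $\eta^\ell\zeta_0$. Now integrate out the signs $\xi_e$. Each occurs in exactly the two terms at the endpoints of $e$. A product therefore survives only if it contains all or none of the terms belonging to each pair. All terms of pair $i$ together contribute $t_i\chi_i$. Each vertex supplies one summand, so the pairs that occur have disjoint sets $C_i$. The remaining factors integrate to the kernel in (1). ∎

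The next proof uses the fact that an observational distribution is parametrized by its intrinsic kernels [Evans and Richardson, 2019]. We include the short argument that we need.

**Lemma 4.5.** Let $k$ and $k'$ be equivalent step models, and let $k^{(j)}\to k$ be step models of a common level. For every $\gamma>0$ and all large $j$, some step model within $\gamma$ of $k'$ is equivalent to $k^{(j)}$.

*Proof.* Choose $n$ so that all the given models have level $n$. For intrinsic $C$, let $\Pi_C$ be the product over $v\in\mathrm{st}(C)$ of the operators $f\mapsto f-\int f\,dx_v$. By Lemma 3.2(1), $\Pi_CQ[C]$ is a linear combination of $C$-monomials.

Apply Lemma 4.4 to $k'$, with one parameter $t_{C,\chi}$ for each intrinsic $C$ and each $C$-monomial $\chi$ of level $n$. Call the resulting model $k''$. By (1), all kernels $Q_{k''}[R]$ have level $n$, and
$$\Pi_CQ_{k''}[C]=\Pi_CQ_{k'}[C]+\sum_\chi t_{C,\chi}\,\chi+\rho_C(t).$$
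The remainder $\rho_C$ is a polynomial that vanishes at $t=0$ and involves only parameters $t_{C',\chi}$ with $C'\subsetneq C$. Proceeding by increasing size of $C$, we can therefore solve
$$\Pi_CQ_{k''}[C]=\Pi_CQ_{k^{(j)}}[C]\quad\text{for all intrinsic }C.\tag{2}$$
By Lemma 3.2(4), the right side tends to $\Pi_CQ_{k'}[C]$. The solution $t$ thus tends to zero, and Lemma 4.4 applies for large $j$.

We show by induction on $|R|$ that (2) implies $Q_{k''}[R]=Q_{k^{(j)}}[R]$ for every reachable $R$. The empty set is trivial. If $R$ has several districts, use Lemma 3.2(3). If $R$ is connected, use (2) and the identity
$$\Pi_RQ[R]=\sum_{B\subseteq\mathrm{st}(R)}(-1)^{|B|}\,Q[R\setminus B],$$
which follows from Lemma 3.2(2). Taking $R=V$ completes the proof. ∎

### 4.4 Making proxies complete

Fix an admissible statement $(Z,U^*,X,S)$, a monomial $g(u^*)$ and an integer $m\ge1$. Let $\mathcal O$ be the set of models on $\Omega$ with continuous mechanisms for which some continuous $h(z,x,s)$ satisfies
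$$\sup_{u^*,x,s}\ \big|\,\mathbb E[h(Z,x,s)\mid u^*,x\,\|\,s]-g(u^*)\big|<1/m .\tag{3}$$
The set $\mathcal O$ is open, because for fixed $h$ the conditional expectation depends continuously on the model.

**Lemma 4.6.** Every step model $k$ is a limit of step models in $\mathcal O$ that have a common level.

*Proof.* Let $k$ and $g$ have level $n$. For each nonconstant monomial $\chi(u^*)$ of level $n$, choose a carrier $C_\chi$ of its support. We construct monomials $\psi_{\chi,v}$ for $v\in C_\chi$ and a monomial $h_\chi$. The *scope* of $\psi_{\chi,v}$ is $\mathrm{fa}(v)$, and the scope of $h_\chi$ is $Z\cup X$.

Start with all of them equal to $1$. For each two of them, and each vertex in both of their scopes, take a fresh sign at that vertex and multiply both by it. Then, for each $u$ in the support of $\chi$, multiply $\psi_{\chi,u}$ by $\chi_u$ if $u\in C_\chi$. If $u\notin C_\chi$, multiply $\psi_{\chi,v}$ by $\chi_u$ for one child $v\in C_\chi$ of $u$, which exists by condition 3. Every fresh sign was used twice, so
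$$h_\chi\prod_{v\in C_\chi}\psi_{\chi,v}=\chi .\tag{4}$$
By condition 2, each $\psi_{\chi,v}$ contains a sign of $v$. It therefore integrates to zero over $x_v$. For $\chi=1$, put $C_\chi=\emptyset$ and $h_\chi=1$.

For $\tau\in[0,1]$ and small $\theta>0$, define models by
$$k_v^\tau=(1-\tau)k_v+\tau,\qquad k_v^{\tau,\theta}=k_v^\tau+\theta\sum_{\chi:\,v\in C_\chi}\psi_{\chi,v}.$$
These have a common level. Also put
$$r^\tau_C(u^*,x,s)=\int\prod_{v\notin C\cup S}k^\tau_v\;dx_{N\setminus F},$$
which is a positive function of level $n$.

Expand $\int h_\chi\prod_{v\notin S}k^{\tau,\theta}_v\,dx_{N\setminus F}$. If two monomials share a fresh sign at a vertex outside $F$, a surviving term contains both or neither. Every term contains $h_\chi$. By condition 1, every surviving term therefore contains all the $\psi_{\chi,v}$. By (4), the integral equals
$$\theta^{|C_\chi|}\,\chi\,r^\tau_{C_\chi}+O\big(\theta^{|C_\chi|+1}\big).$$
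Hence, in the model $k^{\tau,\theta}$,
$$\theta^{-|C_\chi|}\,\mathbb E[h_\chi\mid u^*,x\,\|\,s]\ \longrightarrow\ \chi\,r^\tau_{C_\chi}/r^\tau_\emptyset\quad\text{uniformly as }\theta\to0.\tag{5}$$

Fix the first $n$ signs of $x$ and $s$. Consider the square matrix with entries $\chi(u^*)\,r^\tau_{C_\chi}(u^*,x,s)$, indexed by $\chi$ and by the first $n$ signs of $u^*$. Its determinant is a polynomial in $\tau$. At $\tau=1$ the entries are $\chi(u^*)$, so the determinant is nonzero. Thus, for all but finitely many $\tau$, all of these finitely many matrices are invertible. For such $\tau$ we can write
$$g=\sum_\chi c_\chi(x,s)\,\chi\,r^\tau_{C_\chi}/r^\tau_\emptyset$$
with coefficients $c_\chi$ of level $n$. By (5), the function $h=\sum_\chi c_\chi\theta^{-|C_\chi|}h_\chi$ satisfies (3) when $\theta$ is small. Letting $\tau$ and $\theta$ tend to zero along suitable values proves the lemma. ∎

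**Proposition 4.7.** Every pair of equivalent step models is a uniform limit of pairs of equivalent regular models in which both members satisfy all admissible completeness statements.

*Proof.* Take the uniform closure of the set of equivalent pairs of step models. Let $\mathcal P$ be the subset on which all mechanisms are strictly positive. This is an open subset of a complete metric space, so the Baire category theorem applies to it. Each element of $\mathcal P$ is a pair of equivalent regular models.

For each set $\mathcal O$, the pairs whose first member lies in $\mathcal O$ form an open subset of $\mathcal P$. By Lemmas 4.6 and 4.5, this subset is dense. The same holds for the second member. There are countably many choices of statement, $g$ and $m$. So for a dense set of pairs, both members lie in every $\mathcal O$.

In such a model, fix an admissible statement and any $x,s$. By (3), the functions $\mathbb E[h(Z)\mid u^*,x\,\|\,s]$ are uniformly dense in the continuous functions of $u^*$. An integrable function of $U^*$ with zero conditional expectation given $Z$ is orthogonal to all of them. It therefore vanishes almost everywhere. ∎

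In particular, any disagreement between two equivalent finite models persists, up to an arbitrarily small error, when all admissible completeness statements are imposed.

### 4.5 Proof of Theorem 4.3

(a) If the ID algorithm succeeds, the effect is identified. Otherwise some district $D$ of $Y^*$ is not reachable. Let $D^+$ be a minimal reachable set containing $D$. Then $D^+\ne D$, the set $D^+$ is connected, and $\mathrm{st}(D^+)\subseteq D$.

The set $D^+$ meets $A$. Indeed, each of its vertices has a directed path to $D$ inside $D^+$. If it avoided $A$, it would be a connected subset of $Y^*$ larger than the district $D$.

Let $\chi$ be the product of the first signs of the vertices in $D$. It is both a $D$-monomial and a $D^+$-monomial. Apply Lemma 4.4 to the model $k\equiv1$, once with $(D,\chi)$ and once with $(D^+,\chi)$, using the same small $t\ne0$. Both models have $Q[V]=1+t\chi$. However, $Q[V\setminus A]$ equals $1+t\chi$ in the first and $1$ in the second.

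For each $v\in D\setminus Y$, relay its first sign along a directed path in $\mathcal G$ to $Y$ that avoids $A$, now placing a relay sign at the endpoint as well. Use the same fresh signs and the same $\eta$ in both models. The added factors involve only the first signs of $D$ and the new signs, so the models remain equivalent.

Multiply the signs that arrive at $Y$ and the first signs of $D\cap Y$. Under every intervention on $A$, this function of $Y$ has mean $t\eta^L$ in the first model, where $L$ is the number of new signs. It has mean zero in the second. By Proposition 4.7, the difference persists for a pair of equivalent regular models satisfying all admissible statements.

(b) By Lemma 4.2, each deleted vertex is constant, also under interventions. Regular models in which $\mu_u$ is a point mass correspond to regular models of the graph without $u$. This correspondence preserves the observed and interventional distributions and the completeness statements. After at most $|U|$ deletions, part (a) applies. ∎

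Density and genericity of completeness for a single distribution were studied by Andrews [2017], and its untestability by Canay et al. [2013]. Proposition 4.7 must in addition respect the graph and keep two observational distributions exactly equal.

Theorem 4.3 also limits spectral identification arguments in the style of Hu and Schennach [2008]. Take the graph with $U\to W,Z,A,Y$ and $A\to Y$. Our models have bounded positive densities, and $W$ and $Z$ are complete given $A$. By (3), the map $u\mapsto p(Y\mid u,a)$ is injective. Yet the effects differ. These conditions, which are summarized as sufficient in Guo et al. [2025, Section 3.2], therefore need to be supplemented. Lemma 5.5 below shows that one bridge equation restores uniqueness of the latent structure.

## 5 Finite state spaces and bridge functions

### 5.1 Motivation: label swapping

Three conditionally independent complete proxies determine a finite confounder up to the names of its states [Kruskal, 1977; Allman et al., 2009; Kuroki and Pearl, 2014]. Different triples of proxies may name the states differently, and a causal effect may depend on how the names are aligned. This issue appears in Allman et al. [2015] and Gordon et al. [2023]. We show that the constraints which a graph places on these alignments can express the word problem for finite groups.

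**Theorem 5.1.** From a finite presentation of a group $\Gamma$ and a word $w$, one can compute:

- a DAG with exactly three hidden variables, all of them roots, a single treatment $A$ and a single outcome $Y$;
- a list $\mathcal C$ of admissible statements, each saying that at most three observed variables are complete for one hidden variable;
- a list $\mathcal B$ of bridge assumptions.

They have the following properties.

(a) Every finite model satisfying $\mathcal C$ satisfies $\mathcal B$ and its extended version.

(b) If $w$ is trivial in every finite quotient of $\Gamma$, then $p(Y\,\|\,a)$ is identified under $\mathcal C\cup\mathcal B$ in the class of all models.

(c) Otherwise, for every $\varepsilon>0$ there are two equivalent finite models satisfying $\mathcal C$, with $A$ and $Y$ binary, such that $p(Y=1\,\|\,A=1)$ exceeds $1-\varepsilon$ in one and is below $\varepsilon$ in the other.

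**Corollary 5.2.** The identifiable instances of Problem 1 are not recursively enumerable in either of the following settings:

1. finite models, with completeness assumptions only;
2. any class of models containing the finite ones, with completeness and bridge assumptions.

Hence neither setting has a sound and complete algorithm, or a sound and complete calculus with mechanically checkable derivations.

*Proof.* There is a finitely presented group in which the words that survive in some finite quotient form a recursively enumerable but non-recursive set [Slobodskoi, 1981; see Bridson and Wilton, 2015, Theorem 2.1]. The complement of this set is not recursively enumerable. In both settings, Theorem 5.1 reduces the complement to identifiability. ∎

Li [2023] and Kühne and Yashfe [2022] used the word problem for finite groups to show that conditional independence implication is undecidable. Their reductions rely on functional dependencies. Here the models are strictly positive, and in setting 1 the only extra assumptions say that certain matrices have full rank.

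### 5.2 Setup and assumptions

**Definition 5.3 (Square system).** A *square system* consists of a finite set $I$, two distinct indices $\circ,\bullet\in I$, and a finite list of *squares*. A square is a tuple $\kappa=(\kappa_{00},\kappa_{10},\kappa_{01},\kappa_{11})$ of four distinct indices. A *solution* in a group is a family $(g_\alpha)_{\alpha\in I}$ such that, for each square,
$$g_{11}=g_{10}\,g_{00}^{-1}\,g_{01}=g_{01}\,g_{00}^{-1}\,g_{10},\tag{6}$$
where $g_{ij}$ abbreviates $g_{\kappa_{ij}}$.

**Lemma 5.4.** From $\Gamma$ and $w$ one can compute a square system with the following properties. If $w$ is trivial in every finite quotient of $\Gamma$, every solution in a finite group has $g_\circ=g_\bullet$. Otherwise there is a solution in a finite group for which $g_\bullet g_\circ^{-1}$ has order two.

The proof is in the Appendix. We turn this square system into a graph with hidden roots $U_0,U_1,U_2$.

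A *panel* $P$ for $U_i$ consists of three observed children $T_P,W_P,Z_P$ of $U_i$. We introduce the following observed variables.

- For each $\alpha\in I$, there is a panel $\alpha$ for $U_0$ and a panel $\bar\alpha$ for $U_1$.
- For each square $\kappa$ and each $i\in\{0,1\}$, there is a panel $(\kappa,1,i)$ for $U_1$ and a panel $(\kappa,2,i)$ for $U_2$.
- For each square there is a *link* $L_\kappa$ with parents $U_0,U_1,U_2$. One more link $L_*$ has parents $U_0,U_1$.
- The variables $A,M,X$ are children of $U_0$, and $A\to M\to Y\leftarrow X$.

The *units* are the individual panel variables, the links, $X$, and the pair $B=(A,M)$. The following sets of units are *contexts*:

1. $\{T_P,W_P,Z_P\}$ for each panel $P$;
2. $\{L_\kappa,\,T_{\kappa_{ij}},\,T_{(\kappa,1,i)},\,T_{(\kappa,2,j)}\}$ for each square $\kappa$ and all $i,j\in\{0,1\}$;
3. $\{L_*,T_\alpha,T_{\bar\alpha}\}$ for each $\alpha\in I$;
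4. $\{T_\circ,B\}$, $\{T_\bullet,X\}$ and $\{B,X\}$.

Two units are *compatible* if they share a context. For every incompatible pair we add an observed root, called a *switch*, that points to all variables of both units. This completes the graph. The units of a context share no switch. They are therefore mutually independent given $(U_0,U_1,U_2)$, even if each is taken together with its own switches.

We will use that **pairwise compatible units lie in a single context.** To see this, take such a set of units.

- If it contains $W_P$ or $Z_P$, it lies in panel $P$.
- If it contains $B$ or $X$, it lies in a context of type 4, because $\circ\ne\bullet$.
- Otherwise it contains at most one $T_\alpha$ with $\alpha\in I$. Its other members either all belong to one square $\kappa$, or are all among $L_*$ and the $T_{\bar\beta}$. In the first case there is at most one $T_{(\kappa,1,i)}$ and at most one $T_{(\kappa,2,j)}$. If $T_\alpha$ is also present, it determines $i$ and $j$, because the entries of $\kappa$ are distinct. In the second case there is at most one $T_{\bar\beta}$, and $\beta=\alpha$ if both are present.

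The list $\mathcal C$ says that:

- each panel variable is complete for its hidden parent;
- each triple $(L_\kappa,T_{(\kappa,1,0)},T_{(\kappa,2,0)})$ is complete for $U_0$;
- the pair $(L_*,T_{\bar\circ})$ is complete for $U_0$.

In each statement the hidden variable is a parent of one of the proxies, so all statements are admissible. The list $\mathcal B$ consists of Assumption 2 for $(T_P,W_P,Z_P)$, for each panel $P$.

*Proof of Theorem 5.1(a).* In a finite model, completeness of $W_P$ implies that every function of its hidden parent $U_i$ has the form $\mathbb E[h(W_P)\mid U_i]$. Apply this to $p(t\mid U_i)$ and to $p(t,w\mid U_i)$, and then condition on $Z_P$. ∎

### 5.3 Identification

We compare two equivalent models and mark objects of the second by a prime. For a function $f$ of observed variables, $\hat f$ denotes its conditional expectation given the hidden variables under consideration.

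**Lemma 5.5 (Relabeling).** Suppose that, in each of two equivalent models, $T,W,Z$ are mutually independent given a hidden variable $U$. Suppose also that $T$ and $Z$ are complete for $U$ and that Assumption 2 holds. Then $J\hat f=\hat f'$, for $f\in L^2(T)$, defines a unitary operator $J:L^2(U)\to L^2(U')$. It has the form $Jg=g\circ\sigma^{-1}$ for an isomorphism $\sigma$ of probability spaces.

Moreover, let $R$ be observed and independent of $T$ given the hidden variable in both models. Then $(\sigma(U),R)$ in the first model has the law of $(U',R)$ in the second.

*Proof.* Let $\mathcal D$ be the set of bounded $f(t)$ that vanish outside a set on which $\|h(t,W)\|_2$ is bounded. It is dense in $L^2(T)$. For $f\in\mathcal D$, the function $h_f=\int f(t)h(t,\cdot)\,dt$ lies in $L^2(W)$ and satisfies
$$\mathbb E[h_f(W)\mid Z]=\mathbb E[f(T)\mid Z].$$
This equation involves only the observational distribution, so it holds in both models. Completeness of $Z$ gives $\hat h_f=\hat f$ in both.

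For $f_1\in L^2(T)$ and $f_2\in\mathcal D$, it follows that
$$\langle\hat f_1,\hat f_2\rangle=\mathbb E[f_1(T)h_{f_2}(W)]=\langle\hat f_1',\hat f_2'\rangle .$$
By continuity and completeness of $T$, the operator $J$ is well defined and unitary.

For bounded $r(R)$ we have $\langle\hat r,\hat f\rangle=\mathbb E[r(R)f(T)]=\langle\hat r',J\hat f\rangle$. Hence
$$J\hat r=\hat r'.\tag{7}$$
Take $R=Z$. For bounded $f_1$ and $f_2\in\mathcal D$,
$$\langle\hat f_1\hat f_2,\hat r\rangle=\mathbb E[f_1(T)h_{f_2}(W)r(Z)]=\langle\hat f_1'\hat f_2',J\hat r\rangle .$$
Since the $\hat r$ and the $\hat f_2$ are dense, $J(\hat f_1g)=(J\hat f_1)(Jg)$ for every $g\in L^2(U)$.

Let $g$ be an indicator function and let $\hat f_1\to g$ in $L^2$. Passing to the limit in $L^1$ gives $Jg=(Jg)^2$. So $J$ maps indicators to indicators, and by symmetry so does $J^{-1}$. Being linear and unitary with $J1=1$, it is an isomorphism of measure algebras. On standard Borel spaces, such an isomorphism is induced by a point isomorphism modulo null sets [von Neumann, 1932]. The last claim is now (7). ∎

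*Proof of Theorem 5.1(b).* Take two equivalent models satisfying $\mathcal C\cup\mathcal B$. Each panel $P$ gives a unitary $J_P$ by Lemma 5.5.

**Step 1: the relabelings solve the square system.** Fix a square $\kappa$ and a bounded $f(L_\kappa)$. The hidden variables are independent, so $\hat f\in L^2(U_0)\otimes L^2(U_1)\otimes L^2(U_2)$. Let $f_0,f_1,f_2$ be bounded functions of the three panel variables in a context of type 2. Then
$$\mathbb E[f f_0f_1f_2]=\langle\hat f,\ \hat f_0\otimes\hat f_1\otimes\hat f_2\rangle .$$
The left side is the same in both models. By density,
$$\Theta_{ij}\hat f=\hat f',\qquad\text{where }\ \Theta_{ij}=J_{\kappa_{ij}}\otimes J_{(\kappa,1,i)}\otimes J_{(\kappa,2,j)} .$$
Consequently $\hat f$ is fixed by
$$\Theta_{11}^{-1}\Theta_{10}\Theta_{00}^{-1}\Theta_{01}=\Delta\otimes1\otimes1,\qquad \Delta=J_{\kappa_{11}}^{-1}J_{\kappa_{10}}J_{\kappa_{00}}^{-1}J_{\kappa_{01}} .$$
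Integrating against $\hat f_1\otimes\hat f_2$ shows that $\Delta$ fixes every function
$$\mathbb E\big[f(L_\kappa)\,f_1(T_{(\kappa,1,0)})\,f_2(T_{(\kappa,2,0)})\mid U_0\big].$$
By $\mathcal C$, these span a dense subspace, so $\Delta=1$. The same argument applies with $\Theta_{10}$ and $\Theta_{01}$ exchanged. Thus $g_\alpha=J_\circ^{-1}J_\alpha$ solves (6) in the unitary group of $L^2(U_0)$.

**Step 2: reduction to finite groups.** For bounded $f(L_*)$, the kernel $\hat f$ defines a compact operator $K_f:L^2(U_1)\to L^2(U_0)$. As in Step 1, the contexts of type 3 give $J_\alpha K_fJ_{\bar\alpha}^{-1}=K_f'$. Hence $J_\alpha K_fK_f^*J_\alpha^{-1}$ does not depend on $\alpha$, and every $g_\alpha$ commutes with $K_fK_f^*$.

Let $E$ be an eigenspace of $K_fK_f^*$ with nonzero eigenvalue. It is finite dimensional and invariant under all $g_\alpha$. Their restrictions to $E$ solve the square system in a finitely generated linear group. In such a group, any two distinct elements remain distinct in some finite quotient [Malcev, 1940]. By Lemma 5.4, $g_\circ=g_\bullet$ on $E$.

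The closed span of all these eigenspaces contains the range of every $K_f$. It therefore contains all functions $\mathbb E[f(L_*)f_1(T_{\bar\circ})\mid U_0]$, which span a dense subspace by $\mathcal C$. We conclude that $J_\circ=J_\bullet$.

**Step 3: the effects agree.** Let $\sigma$ be the common relabeling, and let $S_B$ be the switches of $B$. Apply the last part of Lemma 5.5 to panel $\circ$ with $R=(S_B,A,M)$, and to panel $\bullet$ with $R=X$. These two blocks are independent given $U_0$, and the mechanism $p(y\mid m,x)$ is observed. So $(\sigma(U_0),S_B,A,Y)$ in the first model has the law of $(U_0',S_B,A,Y)$ in the second. Adjusting for the parents $(U_0,S_B)$ of $A$ gives the same $p(Y\,\|\,a)$ in both. ∎

### 5.4 Non-identification

*Proof of Theorem 5.1(c).* Let $(g_\alpha)$ be a solution in a finite group $H$ for which $\iota=g_\bullet g_\circ^{-1}$ has order two. Fix $\delta=1/n$ with $n\ge2$ and $3\delta<\varepsilon$. Replace $H$ by $H\times\mathbb Z_n$, keeping the solution in the first factor. In both models, $U_0,U_1,U_2$ are uniform on $H$.

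**Signals.** For a square $\kappa$, put $b=g_{10}g_{00}^{-1}$ and $c=g_{01}g_{00}^{-1}$. By (6), $bc=cb$ and $g_{ij}=b^ic^jg_{00}$. Let $d_\kappa(u_0,u_1,u_2)$ be the indicator that $u_2\in\langle c\rangle$ and $u_0=u_2u_1$. Since $b$ commutes with $\langle c\rangle$,
$$d_\kappa(b^ic^ju_0,\ b^iu_1,\ c^ju_2)=d_\kappa(u_0,u_1,u_2).\tag{8}$$
Each unit receives a *signal* from its hidden parents.

| Unit | First model | Second model |
|---|---|---|
| in panel $\alpha$ | $U_0$ | $g_\alpha U_0$ |
| in panel $\bar\alpha$ | $U_1$ | $g_\alpha U_1$ |
| in panel $(\kappa,1,i)$ | $U_1$ | $b^iU_1$ |
| in panel $(\kappa,2,j)$ | $U_2$ | $c^jU_2$ |
| $L_\kappa$ | $d_\kappa(U_0,U_1,U_2)$ | $d_\kappa(g_{00}U_0,U_1,U_2)$ |
| $L_*$ | $\mathbf 1\{U_0=U_1\}$ | $\mathbf 1\{U_0=U_1\}$ |
| $B$ | $U_0$ | $g_\circ U_0$ |
| $X$ | $U_0$ | $g_\bullet U_0$ |

In every context other than $\{B,X\}$, the signals have the same joint law in both models. Indeed, the second column arises from the first by multiplying the hidden variables on the left by fixed group elements. For contexts of type 2 this uses (8).

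**Mechanisms.** Everything else is the same in both models. Each switch selects one of its two units, each with positive probability. A unit is *active* if all its switches select it. No switch joins $B$ and $X$, so we can arrange that both are active with probability at least $1-\delta$.

The variables of an inactive unit are independent and uniform. An active panel variable or link reports its signal with probability $1/2$ and is uniform otherwise.

Choose $\varphi:H\to\{-1,1\}$ with $\varphi(\iota v)=-\varphi(v)$. Let $\lambda(v)=-1$ if the $\mathbb Z_n$-coordinate of $v$ is zero, and $\lambda(v)=1$ otherwise. Let $\pi(v)=1-\delta$ if $\lambda(v)=-1$, and $\pi(v)=\delta$ otherwise. For uniform $v$,
$$\mathbb E[\varphi\lambda]=\mathbb E[\varphi\lambda\pi]=\mathbb E[\lambda\pi]=0,\qquad\mathbb E[\lambda]=1-2\delta.\tag{9}$$

Let $A\in\{0,1\}$ and $M,X,Y\in\{-1,1\}$. When active with signal $v$, the units $B$ and $X$ follow
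$$p(A=1\mid v)=\pi(v),\qquad\mathbb E[M\mid A,v]=(1-\delta)A\varphi(v),\qquad\mathbb E[X\mid v]=(1-\delta)\varphi(v)\lambda(v).$$
Finally, $\mathbb E[Y\mid M,X]=(1-\delta)MX$. All mechanisms are strictly positive.

**Equivalence.** Condition on the switches. The active units are pairwise compatible, so they lie in one context. It remains only to treat the case where $B$ and $X$ are both active.

In that case, $(A,M,X)$ in the second model has the law of $(A,M,-X)$ in the first, because the signal of $X$ is $\iota$ times the signal of $B$. In the first model, (9) gives
$$\mathbb E[X]=\mathbb E[XA]=\mathbb E[XAM]=0,$$
and $\mathbb E[X(1-A)M]=0$ by construction. So $X$ is uniform given $(A,M)$, and changing its sign does not change the law. The two models are therefore equivalent.

**Completeness.** After averaging over its switches, a panel variable or link reports its signal with positive probability and is uniform otherwise. This channel is invertible, so each panel variable is complete.

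The channels within a context are independent. Hence every function of their signals is the conditional expectation, given the hidden variables, of a function of their outputs. For the triple of a square, consider the event that the signals equal $(1,u,1_H)$. Its conditional probability given $U_0$ is a positive multiple of $\mathbf 1\{U_0=u\}$ in the first model and of $\mathbf 1\{g_{00}U_0=u\}$ in the second. So the triple is complete for $U_0$. The same argument, with signals $(1,u)$, applies to $(L_*,T_{\bar\circ})$.

**Effects.** Under $\mathrm{do}(A=1)$,
$$\mathbb E[Y]=\pm(1-\delta)^3(1-2\delta)\,\mathbb P(B\text{ and }X\text{ are active}),$$
with opposite signs in the two models. The absolute value is at least $1-6\delta$. So $p(Y=1\,\|\,A=1)$ is at least $1-3\delta$ in the first model and at most $3\delta$ in the second. ∎

## 6 Summary

We separated the roles of the two non-graphical assumptions of proximal causal inference. For regular models on unrestricted state spaces, completeness can only force hidden variables to be constant. Otherwise it leaves the verdict of the ID algorithm unchanged. In particular, the joint distributions that Schott [2026] identifies from rank conditions in the discrete case do need a further assumption, such as an extended bridge function, on general state spaces.

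Finiteness and bridge assumptions both give proxies real identifying power, and both make the general problem undecidable. No effective list of additional kernel operations can therefore make a proximal ID algorithm complete for Problem 1 in these settings.

Several questions remain. We do not know whether the finite problem is decidable with one or two hidden variables. The undecidability result concerns identification in all models that satisfy the assumptions. Its counterexamples are highly symmetric, so it says nothing about generic identifiability. Finally, the densities in Section 4 need not be smooth on $[0,1]$, and we have not determined what completeness identifies under smoothness restrictions.

## Appendix

### I Proof of Lemma 5.4

We use the fibre product of Mihailova [1958]. Encoding a group through relations among commuting elements is similar in spirit to the solution groups of Slofstra [2019].

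We may allow repeated entries in a square. To remove a repetition of an unknown $y$, replace that occurrence by a new unknown $y'$. Then add the squares $(l_1,l_2,l_3,y)$ and $(l_1,l_2,l_3,y')$ with new unknowns $l_1,l_2,l_3$. These force $y'=y$, and they can be satisfied by setting all $l_i=y$.

**Construction.** Let $\Gamma=\langle\Sigma\mid\mathcal R\rangle$, and let $\mathbb F$ be the free group on $\Sigma$. Introduce unknowns $e,x,x'$, and $a_s,b_s,c_{st}$ for $s,t\in\Sigma$. The distinguished indices $\circ$ and $\bullet$ are $x$ and $x'$. Equation (6) is preserved when all unknowns are multiplied on the left by the same element, so we may assume $e=1$.

Include the squares $(e,a_s,b_t,c_{st})$. They say that $c_{st}=a_sb_t=b_ta_s$. For a solution in a group $H$, the formulas
$$(s,1)\cdot y=a_s\,y\,a_s,\qquad(1,s)\cdot y=b_s\,y\,b_s$$
then define an action of $\mathbb F\times\mathbb F$ on the set $H$.

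With a new unknown $m$, the two squares $(y,e,e,m)$ and $(m,g,g,z)$ express $z=gyg$. Exchanging $y$ and $z$ expresses the inverse map, and $g=e$ expresses equality. By chaining such squares, we can express $z=\omega\cdot y$ for any given $\omega\in\mathbb F\times\mathbb F$. We impose
$$(s,s)\cdot x=x\quad(s\in\Sigma),\qquad(r,1)\cdot x=x\quad(r\in\mathcal R),\qquad x'=(w,1)\cdot x.\tag{10}$$

**First case.** Suppose that $w$ is trivial in every finite quotient, and take a solution in a finite group. The stabilizer of $x$ contains
$$(u,u)(r,1)(u,u)^{-1}=(uru^{-1},1)$$
for all $u\in\mathbb F$ and $r\in\mathcal R$. It therefore contains $\mathcal N\times1$, where $\mathcal N$ is the normal closure of $\mathcal R$. This subgroup is normal, so it fixes the whole orbit of $x$. Hence $\mathbb F\times1$ acts on this finite orbit through a finite quotient of $\Gamma$. It follows that $x'=x$.

**Second case.** Let $G$ be a finite quotient of $\Gamma$ in which $w\ne1$. On $\mathbb R^G$, let $\Lambda_s$ and $P_s$ be the permutation matrices of $g\mapsto sg$ and $g\mapsto gs^{-1}$. Let $E_g$ be the diagonal matrix with $-1$ in position $g$ and $1$ elsewhere. In the finite group of signed permutation matrices of size $2|G|$, put $e=1$ and
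$$a_s=\begin{pmatrix}\Lambda_s&0\\0&\Lambda_s^{-1}\end{pmatrix},\qquad b_s=\begin{pmatrix}P_s&0\\0&P_s^{-1}\end{pmatrix},\qquad x_g=\begin{pmatrix}0&E_g\\ \mathrm{Id}&0\end{pmatrix}.$$
Every $a_s$ commutes with every $b_t$. Moreover, $a_sx_ga_s=x_{sg}$ and $b_sx_gb_s=x_{gs^{-1}}$. Thus $x=x_1$ and $x'=x_w$ satisfy (10), with the auxiliary unknowns given by their defining equations. Finally, $x'x^{-1}$ is block diagonal with blocks $E_wE_1$ and $\mathrm{Id}$. It has order two because $w\ne1$ in $G$. ∎
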